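# When Projected Optimism Is Augmentation: Matrix Additivity for Inequality and Conic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao proved that, under equality constraints, a symmetric matrix can be moved from the penalty of an augmented Lagrangian to the memory term of an optimistic dual update without changing the primal iterates. We extend this exact equivalence to constraints $h(x)\in K$, for every closed convex cone $K$, and determine the matrices for which it holds. The condition is that $K$ splits along the eigenspaces of the matrix. Under this condition, standard projected optimistic ascent coincides, iterate by iterate, with an augmented Lagrangian method in slack variables, and the two corrections add. The same condition governs convergence. If a positive definite matrix satisfies it, the method converges on smooth convex problems with affine constraint maps, under a sharp bound on the primal step and with last-iterate residual $o(t^{-1/2})$. If the matrix violates it, the method fails on strongly convex quadratic problems in two variables, however small the steps are.

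## 1 Introduction

Safety margins, resource budgets and semidefinite requirements lead to problems of the form

$$
\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\qquad h(x)\in K, \tag{P}
$$

where $f$ and $h:\mathbb R^n\to\mathbb R^m$ are differentiable and $K\subseteq\mathbb R^m$ is a closed convex cone. Equalities correspond to $K=\{0\}$ and inequalities to $K=\mathbb R^m_-$.

Descent–ascent on the Lagrangian of (P) tends to oscillate. One remedy is to augment the Lagrangian with a quadratic penalty [6]. Another is optimistic, or proportional–integral, control of the multiplier [4, 5]. With a matrix gain $M$, the latter reads

$$
\begin{aligned}
\nu_{t+1}&=\Pi\big(\nu_t+\eta h_t+M(h_t-h_{t-1})\big),\\
x_{t+1}&=x_t-\tau\big[\nabla f(x_t)+B_t^\top\nu_{t+1}\big].
\end{aligned}\tag{OPT}
$$

Here $h_t=h(x_t)$, $B_t$ is the Jacobian of $h$ at $x_t$, and $\tau,\eta>0$ are the step sizes. The map $\Pi$ is the Euclidean projection onto the polar cone $K^\circ$. We call this method $\mathrm{OPT}(M)$.

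For equality constraints the two remedies are the same. Ramirez and Lacoste-Julien [2] proved this for scalar parameters. Zhao [1, Theorem 1 and Corollary 1] proved it for symmetric matrices, and showed that a hybrid with penalty $C$ and gain $\Omega$ has a primal trajectory determined by $C+\Omega$.

Less is known when the projection is present. For inequalities and a scalar gain, the two methods compared in [2] have different iterates, although they have the same locally stable points under strict complementarity. Centorrino et al. [3] obtain an equivalence in continuous time, with scalar gains, for an anti-windup controller that differs from (OPT).

We show that (OPT) itself has an exact augmented Lagrangian form, provided that every spectral projection of $M$ maps $K$ into $K$. We call such a matrix *compatible* with $K$. Every symmetric matrix is compatible with $\{0\}$, so Zhao's theorem is a special case. For other cones the condition is necessary, both for the equivalence and for a convergence guarantee.

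**Contributions.**

- We prove exact equivalence and additivity for arbitrary closed convex cones, and show that compatibility is necessary and sufficient (Theorem 1). No convexity of $f$ or $h$, constraint qualification or strict complementarity is used.
- We prove global convergence and a last-iterate rate for matrix-valued corrections on convex problems with affine constraint maps (Theorem 2). The bound on the primal step is sharp (Proposition 1).
- We construct non-convergent runs for every incompatible positive definite matrix (Theorem 3). Thus projected optimism has a small-step convergence guarantee exactly when it is an augmented Lagrangian method (Corollary 2).

**Notation.** Norms are Euclidean or spectral, and $\|a\|_S^2=\langle a,Sa\rangle$. For a sequence, $\Delta a_t=a_t-a_{t-1}$. The polar cone is $K^\circ=\{\nu:\langle\nu,k\rangle\le0\ \text{for all }k\in K\}$, and

$$
\mathcal C=\{(k,\nu)\in K\times K^\circ:\langle k,\nu\rangle=0\}
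$$

is the set of complementary pairs. Moreau's decomposition [8] states that

$$
\nu=\Pi(w)\iff(w-\nu,\nu)\in\mathcal C. \tag{1}
$$

A KKT point is a pair $(x,\nu)$ with $\nabla f(x)+J_h(x)^\top\nu=0$ and $(h(x),\nu)\in\mathcal C$.

## 2 A Coupling Matrix Can Make Projected Optimism Diverge

A one-variable problem shows that some condition on the matrix is needed. Take

$$
f(x)=\tfrac12x^2,\qquad h(x)=\begin{bmatrix}x\\6x\end{bmatrix},\qquad K=\mathbb R^2_-,\qquad M=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}\succ0,
$$

with any $\tau=\eta\in(0,1]$. Let $\theta>0$ be a root of $\theta^2-(3-\eta)\theta+1=0$, and put $z=1+\eta\theta>1$. Then

$$
x_t=-z^t,\qquad \nu_{t+1}=\big((1+\theta)z^t,\ 0\big)\qquad(t\ge-1)
$$

is a run of $\mathrm{OPT}(M)$.

The primal update holds because $z-1=\eta\theta$. For the dual update, put $\delta=1-1/z$. Then

$$
\eta h_t+M\Delta h_t=z^t\,(4\delta-\eta,\ -6\eta-11\delta).
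$$

The equation for $\theta$ says that $4\delta-\eta=(1+\theta)\delta$, which gives the required increment of the first multiplier. The second component is negative and is removed by the projection.

Hence the iterates diverge geometrically for arbitrarily small steps. By Theorem 2 below, the augmented method $\mathrm{AUG}(M,0)$ with the same matrix converges on this problem whenever $\tau=\eta\le0.03$.

## 3 Equivalence and Additivity under Conic Constraints

**Compatible matrices.** Let $C=\sum_jc_jP_j$ be symmetric, with distinct eigenvalues $c_j$ and spectral projections $P_j$. We call $C$ *compatible* with $K$ if $P_jK\subseteq K$ for every $j$. Equivalently, $K$ is the direct sum of its intersections with the eigenspaces of $C$.

Multiples of the identity are compatible with every cone. A generator $k$ of an extreme ray is an eigenvector of every compatible matrix, because $k=\sum_jP_jk$ with all summands in $K$. Non-orthogonal eigenvectors share an eigenvalue. This gives the following examples.

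| Cone $K$ | Compatible matrices |
|---|---|
| $\{0\}$ | all symmetric matrices |
| $\mathbb R^m_-$ | diagonal matrices |
| $\{0\}^p\times\mathbb R^q_-$ | block diagonal, with any symmetric $p\times p$ block and a diagonal $q\times q$ block |
| product of semidefinite cones and Lorentz cones (the latter of dimension at least 3) | one scalar on each factor |

The next lemma is proved in Appendix B.

**Lemma 1 (Compatibility and complementarity).** *A symmetric matrix $C=\sum_jc_jP_j$ is compatible with $K$ if and only if*

$$
\langle P_jk,\nu\rangle=0\qquad\text{for all }j\text{ and all }(k,\nu)\in\mathcal C.
$$

*In that case, let $T=\sum_jt_jP_j$ with $t_j\ge0$ whenever $P_jK\ne\{0\}$. Then $(k,\nu)\in\mathcal C$ implies $(Tk,\nu)\in\mathcal C$. In particular, $TK\subseteq K$.*

**Pure augmented update.** Write the constraint as $h(x)-y=0$ with a slack $y\in K$, and set

$$
\mathcal L_C(x,y,\mu)=f(x)+\langle\mu,h(x)-y\rangle+\tfrac12\big\langle h(x)-y,\,C(h(x)-y)\big\rangle .
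$$

Let $V=\operatorname{span}K$. We call $C$ *admissible* if it is symmetric and $\langle y,Cy\rangle\ge0$ for $y\in V$. For equality constraints this asks only for symmetry.

Given an admissible $C$, a matrix $\Gamma$ and an initial slack $y_{-1}\in K$, define $\mathrm{AUG}(C,\Gamma)$ by

$$
\begin{aligned}
y_t&=\arg\min\{\mathcal L_{C+\eta I}(x_t,y,\mu_t):\ y\in\Gamma y_{t-1}+K\},\\
\mu_{t+1}&=\mu_t+\eta(h_t-y_t),\\
x_{t+1}&=x_t-\tau\big[\nabla f(x_t)+B_t^\top\big(\mu_{t+1}+C(h_t-y_t)\big)\big].
\end{aligned}\tag{AUG}
$$

The minimizer exists and is unique, because the objective is strongly convex along $V$. The last two lines are gradient ascent in $\mu$ and gradient descent in $x$ on $\mathcal L_{C+\eta I}$, both evaluated at $(x_t,y_t,\mu_t)$.

For $\Gamma=0$ the slack is minimized over all of $K$. The method is then descent–ascent on the classical Powell–Hestenes–Rockafellar Lagrangian. The choice that matches optimism is

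$$
\Gamma_C=(C_V+\eta I)^{-1}C_V,\qquad C_V=P_VCP_V,
$$

where $P_V$ is the orthogonal projection onto $V$. Note that $0\preceq\Gamma_C\prec I$.

This choice limits how fast the slack may approach the boundary of $K$. For $K=\mathbb R^m_-$ and $C=\operatorname{diag}(c_i)$, the slack step is

$$
y_{t,i}=\min\Big\{h_{t,i}+\frac{\mu_{t,i}}{c_i+\eta},\ \ \frac{c_i}{c_i+\eta}\,y_{t-1,i}\Big\}.
$$

**Hybrid update.** Given an admissible $C$ and any $\Omega\in\mathbb R^{m\times m}$, define $\mathrm{ALG}(C,\Omega)$ by

$$
\begin{aligned}
\tilde\mu_t&=\mu_t+\Omega(h_t-h_{t-1}),\\
y_t&=\arg\min\{\mathcal L_{C+\eta I}(x_t,y,\tilde\mu_t):\ y\in\Gamma_Cy_{t-1}+K\},\\
\mu_{t+1}&=\tilde\mu_t+\eta(h_t-y_t),\\
x_{t+1}&=x_t-\tau\big[\nabla f(x_t)+B_t^\top\big(\mu_{t+1}+C(h_t-y_t)\big)\big].
\end{aligned}\tag{HYB}
$$

Its endpoints are $\mathrm{ALG}(C,0)=\mathrm{AUG}(C,\Gamma_C)$ and, by (1), $\mathrm{ALG}(0,\Omega)=\mathrm{OPT}(\Omega)$. For $K=\{0\}$ the slack vanishes, and (HYB) is the hybrid method of [1].

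In (AUG) and in (HYB), where $\Gamma=\Gamma_C$, we write

$$
r_t=h_t-y_t,\qquad k_t=y_t-\Gamma y_{t-1},\qquad \nu_t=\mu_t+Cr_{t-1}.
$$

The gradient of the slack objective at $y_t$ is $-\nu_{t+1}$. The slack step is therefore characterized by

$$
(k_t,\nu_{t+1})\in\mathcal C. \tag{2}
$$

**Theorem 1 (Augmented–optimistic equivalence on cones).** *Let $K$ be a closed convex cone, let $\tau,\eta>0$, let $C$ be admissible, and let $\Omega\in\mathbb R^{m\times m}$. The following are equivalent.*

1. *$C$ is compatible with $K$.*
2. *For every problem (P) and every initialization $x_{-1},x_0,\mu_0$ and $y_{-1}\in K$, the method $\mathrm{ALG}(C,\Omega)$ has the same primal trajectory as $\mathrm{OPT}(C+\Omega)$ started from $x_{-1},x_0$ and*

$$
\nu_0=\mu_0+C\big(h(x_{-1})-y_{-1}\big).
$$

*When these hold, $y_t\in K$ and the multiplier of $\mathrm{OPT}(C+\Omega)$ equals $\mu_t+C(h_{t-1}-y_{t-1})$ for all $t\ge0$. Moreover, $\Gamma_C$ is compatible with $K$.*

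*Proof.* Suppose that $C$ is compatible. Then $V$ is the orthogonal sum of the spaces $\operatorname{span}(P_jK)$. If $P_jK\neq\{0\}$, admissibility gives $c_j\ge0$, and $\Gamma_C$ acts on $\operatorname{span}(P_jK)$ as the scalar $c_j/(c_j+\eta)$. These scalars are distinct. Each spectral projection of $\Gamma_C$ therefore agrees on $V$ with some $P_j$ or with zero, so $\Gamma_C$ is compatible.

Lemma 1 gives $\Gamma_CK\subseteq K$, and hence $y_t\in K$ by induction. We also have $(C+\eta I)\Gamma_Cy=Cy$ for $y\in V$. From (HYB),

$$
\begin{aligned}
\nu_{t+1}-\nu_t&=\Omega\Delta h_t+\eta r_t+C\Delta r_t\\
&=\eta h_t+(C+\Omega)\Delta h_t-\big[(C+\eta I)y_t-Cy_{t-1}\big]\\
&=\eta h_t+(C+\Omega)\Delta h_t-(C+\eta I)k_t .
\end{aligned}
$$

By (2) and Lemma 1, $\big((C+\eta I)k_t,\nu_{t+1}\big)\in\mathcal C$. Hence (1) gives

$$
\nu_{t+1}=\Pi\big(\nu_t+\eta h_t+(C+\Omega)\Delta h_t\big).
$$

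The primal line of (HYB) is $x_{t+1}=x_t-\tau[\nabla f(x_t)+B_t^\top\nu_{t+1}]$. Thus $(x_t,\nu_t)$ satisfies the recursion and the initial conditions of $\mathrm{OPT}(C+\Omega)$. This proves statement 2 and the additional claims.

Conversely, suppose that statement 2 holds. Put $G=C+\eta I$ and fix $(k,\nu)\in\mathcal C$. Take $n=m$, $f=0$, $h(x)=x$, and

$$
x_{-1}=x_0=y_{-1}=0,\qquad\mu_0=\nu+Gk .
$$

The choice $y_0=k$ gives $\nu_1=\mu_0-Gk=\nu$ and satisfies (2). So the hybrid method produces $x_1=-\tau\nu$, while the optimistic method produces $x_1=-\tau\Pi(\nu+Gk)$. These agree, and (1) yields $(Gk,\nu)\in\mathcal C$.

Since the pair was arbitrary, we may iterate and obtain $\langle G^ik,\nu\rangle=0$ for all $i\ge0$. Each $P_j$ is a polynomial in $G$, so $\langle P_jk,\nu\rangle=0$. By Lemma 1, $C$ is compatible. ∎

**Corollary 1 (Additivity).** *Let $C_1,C_2$ be admissible and compatible with $K$, and let $C_1+\Omega_1=C_2+\Omega_2$. If $\mathrm{ALG}(C_1,\Omega_1)$ and $\mathrm{ALG}(C_2,\Omega_2)$ start with the same $x_{-1},x_0$ and the same effective multiplier $\nu_0$, then their primal trajectories coincide.*

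*Proof.* By Theorem 1, both coincide with the same run of $\mathrm{OPT}(C_1+\Omega_1)$. ∎

**Implication.** The equivalence holds from the first iteration and through every change of the active set. In particular it covers the scalar inequality-constrained optimistic method of [2]. This does not contradict the mismatch observed there, because the augmented method in [2] eliminates the slack by minimizing over all of $K$.

## 4 Step-Size-Limited Convergence

The augmented form leads to a global guarantee. In this section and the next, a *convex problem* is an instance of (P) with the following properties:

- $f$ is convex and $\nabla f$ is $L$-Lipschitz, with $L>0$;
- $h(x)=Ax-b$;
- a KKT point exists.

No rank condition is imposed on $A$. For a symmetric $M$, consider the step-size condition

$$
0<\eta<2\lambda_{\min}(M),\qquad \tau\Big(L+\big\|A^\top\big(M+\tfrac\eta2I\big)A\big\|\Big)<2. \tag{S}
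$$

**Theorem 2 (Convergence and last-iterate rate).** *Let $M$ be symmetric, and let $\Gamma$ be compatible with $K$ and satisfy $0\preceq\Gamma\prec I$. On a convex problem satisfying (S), every run of $\mathrm{AUG}(M,\Gamma)$ has $(x_t,\nu_t)$ converging to a KKT point, and*

$$
\|\nabla f(x_t)+A^\top\nu_{t+1}\|+\operatorname{dist}\big(h_t,\{k:(k,\nu_{t+1})\in\mathcal C\}\big)=o(t^{-1/2}).
$$

*If $M$ is compatible with $K$, the same conclusions hold for every run of $\mathrm{OPT}(M)$.*

The proof is in Appendix C. By Theorem 1, the last assertion also covers every split $\mathrm{ALG}(C,M-C)$ with $C$ admissible and compatible. The step sizes do not depend on the split.

For $M=\theta\eta I$ and $L\downarrow0$, condition (S) becomes $\theta>1/2$ and $\tau\eta\|A\|^2<4/(1+2\theta)$. This is the range found by Banert, Upadhyaya and Giselsson [7] for the Chambolle–Pock method. Their Lyapunov function weights the objective gap by the single number $\theta$. A compatible matrix has a different $\theta_j$ on each eigenspace, and $f$ does not split accordingly. Handling these different parameters together is the main work in Theorem 2.

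**Proposition 1 (Sharpness of the primal step bound).** *Suppose that $K\cap(-K)=\{0\}$. Let $M\succ0$, $A$, $L$, $\tau$ and $\eta$ give equality in the second condition of (S). Then some convex problem with this $A$ and $L$ has a non-constant run of period two, for $\mathrm{OPT}(M)$ and for every $\mathrm{AUG}(M,\Gamma)$.*

*Proof.* The assumption on $K$ means that $K^\circ$ has an interior point $\nu^\star$. Take $f(x)=\frac L2\|x\|^2-\langle\nu^\star,Ax\rangle$ and $h(x)=Ax$. Then $(0,\nu^\star)$ is a KKT point.

Put $N=M+\frac\eta2I$, let $v$ be a top eigenvector of $A^\top NA$, and set

$$
x_t=(-1)^t\varepsilon v,\qquad y_t=0,\qquad\mu_{t+1}=\nu^\star+\tfrac\eta2Ax_t,\qquad\nu_{t+1}=\nu^\star+NAx_t .
$$

For small $\varepsilon>0$ we have $\nu_{t+1}\in K^\circ$, so (2) holds. The dual updates hold because $\mu_{t+1}-\mu_t=\eta h_t$ and $\nu_{t+1}-\nu_t=\eta h_t+M\Delta h_t$. The primal update gives $x_t-\tau(LI+A^\top NA)x_t=-x_t$. ∎

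## 5 Failure for Incompatible Matrices

The converse in Theorem 1 concerns one particular augmented method, so a different method might seem able to represent an incompatible matrix. The next result shows that the obstruction lies in (OPT) itself. It is proved in Appendix D.

**Theorem 3 (Non-convergence at arbitrarily small steps).** *Let $M\succ0$ be symmetric and not compatible with $K$. There are $R,\eta_0>0$, depending only on $K$ and $M$, with the following property. For all $\eta\in(0,\eta_0)$ and $\tau>0$ there is a convex problem on $\mathbb R^2$, with a strongly convex quadratic objective and*

$$
\tau\Big(L+\big\|A^\top\big(M+\tfrac\eta2I\big)A\big\|\Big)\le R\eta,
$$

*on which some run of $\mathrm{OPT}(M)$ with $\nu_0\in K^\circ$ has non-convergent primal iterates.*

**Corollary 2 (Equivalence and convergence have the same criterion).** *For a closed convex cone $K$ and a symmetric $M\succ0$, the following are equivalent.*

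- *(a) $M$ is compatible with $K$.*
- *(b) For every problem and all step sizes, each primal trajectory of $\mathrm{OPT}(M)$ is a primal trajectory of $\mathrm{AUG}(M,\Gamma)$ for some compatible $\Gamma$ with $0\preceq\Gamma\prec I$.*
- *(c) The primal iterates of $\mathrm{OPT}(M)$ converge from every initialization, on every convex problem, whenever (S) holds.*
- *(d) For some $\varepsilon>0$, they converge from every initialization, on every convex problem, whenever $\eta\le\varepsilon$ and $\tau\big(L+\|A^\top(M+\frac\eta2I)A\|\big)\le\varepsilon$.*

*Proof.* Theorem 1, applied with $C=M$, $\Omega=0$, $y_{-1}=0$ and $\mu_0=\nu_0-Mh_{-1}$, gives (a)⇒(b). Theorem 2 gives (b)⇒(c). The implication (c)⇒(d) holds with any positive $\varepsilon<\min\{2,2\lambda_{\min}(M)\}$. Theorem 3 gives (d)⇒(a). ∎

**Implication.** An incompatible matrix can still be used safely through $\mathrm{AUG}(M,0)$, to which Theorem 2 applies. Its effective multiplier satisfies

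$$
\nu_{t+1}=\nu_t+\eta r_t+M(r_t-r_{t-1}).
$$

This is again an optimistic update, but its memory acts on the residual $h_t-y_t$ in place of the constraint value $h_t$.

## 6 Conclusion

Matrix additivity extends from equality constraints to every closed convex cone, and it holds precisely for the matrices along whose eigenspaces the cone splits. For positive definite gains, the same condition decides whether projected optimistic ascent has a convergence guarantee on convex problems. Under inequality constraints, a separate gain for each constraint is safe, while any symmetric coupling between constraints destroys the guarantee.

The equivalence covers nonconvex objectives and nonlinear constraints, but our convergence theorem needs a convex objective and an affine constraint map. We do not claim that the restriction $\eta<2\lambda_{\min}(M)$ is necessary. Theorem 3 is a worst-case statement whose instance depends on the step sizes, and an incompatible matrix may still work on a particular problem.

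## Appendix A: Additional Related Work

**Augmented–optimistic equivalence.** The effective multiplier in Theorem 1 is the change of variables of [1, 2], applied to the residual $h-y$. What we add is the contracted slack step, which absorbs the projection, and the characterization of the matrices for which it does so. Minimization over a contracted copy of the feasible set appears, for a different purpose, in the contracting-point methods of [13]. The residual-memory update at the end of Section 5 is a discrete, matrix-valued counterpart of the anti-windup controller in [3].

**Primal–dual splitting.** For affine $h$ and $M=\eta I$, (OPT) is an instance of the Condat–Vũ method [9, 10]. Enlarged step-size ranges for related methods are given in [11], and general scalar extrapolation parameters are treated in [7, 12]. Those papers allow a proximal term in the primal update, which we do not, so Theorem 2 does not subsume them.

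**Cones.** A matrix $T$ with $\langle Tk,\nu\rangle=0$ on $\mathcal C$ is called Lyapunov-like. Such matrices generate automorphisms of the cone [14, 15], and the proof of Lemma 1 uses this idea. For proper cones, a closely related diagonal structure of cone-preserving maps is established in [16].

**Lyapunov techniques.** Lemma 2 is a dissipation inequality of the kind supplied by Zames–Falb multipliers [17]. Applying an energy to differences of iterates is Krasovskii's method, used for primal–dual flows in [18]. We prove all the inequalities we need directly.

## Appendix B: Proof of the Compatibility Lemma

Suppose that $C$ is compatible, and let $(k,\nu)\in\mathcal C$. The numbers $\langle P_jk,\nu\rangle$ are nonpositive and sum to zero, so they all vanish. For $T$ as in the lemma, $Tk$ is a nonnegative combination of the vectors $P_jk\in K$. Hence $Tk\in K$ and $\langle Tk,\nu\rangle=0$.

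Conversely, suppose that $\langle P_jk,\nu\rangle=0$ on $\mathcal C$. Put $Q=I-P_j$, so that also $\langle Qk,\nu\rangle=0$ on $\mathcal C$. Fix $k_0\in K$ and let

$$
w(\sigma)=P_jk_0+e^{-\sigma}Qk_0,\qquad\text{so that}\qquad w'(\sigma)=-Qw(\sigma).
$$

The function $\frac12\operatorname{dist}(\cdot,K)^2$ is continuously differentiable with gradient $\Pi$ [8]. Decompose $w(\sigma)=k+\nu$ with $\nu=\Pi(w(\sigma))$ and $(k,\nu)\in\mathcal C$. Then

$$
\frac{d}{d\sigma}\tfrac12\operatorname{dist}(w(\sigma),K)^2=-\langle\nu,Q(k+\nu)\rangle=-\|Q\nu\|^2\le0 .
$$

Since $w(0)\in K$, we get $w(\sigma)\in K$ for all $\sigma\ge0$. Letting $\sigma\to\infty$ gives $P_jk_0\in K$. ∎

## Appendix C: Proof of the Convergence Guarantee

We prove Theorem 2. The assertion about $\mathrm{OPT}(M)$ follows from the one about $\mathrm{AUG}(M,\Gamma_M)$ by Theorem 1, with $y_{-1}=0$ and $\mu_0=\nu_0-Mh_{-1}$. It therefore suffices to treat $\mathrm{AUG}(M,\Gamma)$.

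### C.1 An inequality for averaged subgradients

In the following lemma, one weight $c$ serves a whole range of parameters $\beta$. This is what lets us treat all eigenspaces of $\Gamma$ together.

**Lemma 2.** *Let $\varphi$ be closed, proper and convex with $\varphi(0)=0=\min\varphi$. Let $\alpha,\beta\ge0$ and $c\ge\max\{\alpha(1+\alpha),\beta(1+\beta)\}$. Suppose that $p_t\in\operatorname{dom}\varphi^*$ and $q_t\in\operatorname{dom}\varphi$ for $t\ge0$, and that*

$$
p_t+\alpha\Delta p_t\in\partial\varphi(q_t+\beta\Delta q_t)\qquad(t\ge1).
$$

*Put*

$$
U_t=\varphi^*(p_t)+\varphi(q_t),\qquad F_t=U_t-\langle p_t,q_t\rangle,\qquad\kappa=\frac{c+\alpha\beta}{1+\alpha+\beta}.
$$

*Then $U_t\ge0$, $F_t\ge0$, and for $t\ge1$,*

$$
(1+\alpha+\beta)\langle\Delta p_t,\Delta q_t\rangle\ge\Delta F_t, \tag{3}
$$

$$
\langle p_t,q_t\rangle+c\langle\Delta p_t,\Delta q_t\rangle\ge U_t+\kappa\Delta F_t. \tag{4}
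$$

*Proof.* Both $\varphi$ and $\varphi^*$ are nonnegative, so $U_t\ge0$. The Fenchel–Young inequality gives $F_t\ge0$.

Write $p^+=p_t+\alpha\Delta p_t$ and $q^+=q_t+\beta\Delta q_t$. The convex function $\sigma\mapsto\varphi(q_t+\sigma\Delta q_t)$ is finite at $-1$, $0$ and $\beta$. It has the subgradient $\langle p^+,\Delta q_t\rangle$ at $\beta$. Since its slopes are nondecreasing,

$$
\langle p^+,\Delta q_t\rangle\ge\Delta\varphi(q_t),\qquad\varphi(q^+)\ge\varphi(q_t)+\beta\Delta\varphi(q_t).
$$

Because $q^+\in\partial\varphi^*(p^+)$, the same argument gives

$$
\langle\Delta p_t,q^+\rangle\ge\Delta\varphi^*(p_t),\qquad\varphi^*(p^+)\ge\varphi^*(p_t)+\alpha\Delta\varphi^*(p_t).
$$

Inequality (3) now follows from the identity

$$
(1+\alpha+\beta)\langle\Delta p_t,\Delta q_t\rangle=\langle p^+,\Delta q_t\rangle+\langle\Delta p_t,q^+\rangle-\Delta\langle p_t,q_t\rangle .
$$

Expanding $\langle p^+-\alpha\Delta p_t,\ q^+-\beta\Delta q_t\rangle$ and using this identity, we find

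$$
\begin{aligned}
\langle p_t,q_t\rangle+c\langle\Delta p_t,\Delta q_t\rangle
={}&\langle p^+,q^+\rangle+(\kappa-\alpha)\langle\Delta p_t,q^+\rangle\\
&+(\kappa-\beta)\langle p^+,\Delta q_t\rangle-\kappa\Delta\langle p_t,q_t\rangle .
\end{aligned}
$$

The assumption on $c$ gives $\kappa\ge\alpha$ and $\kappa\ge\beta$. Also $\langle p^+,q^+\rangle=\varphi^*(p^+)+\varphi(q^+)$. Inserting the four inequalities above proves (4). ∎

### C.2 An energy identity

Put

$$
D=M-\tfrac\eta2I,\qquad N=M+\tfrac\eta2I,\qquad\chi=\tfrac\tau2\big(L+\|A^\top NA\|\big).
$$

Condition (S) says that $D\succ0$ and $\chi<1$. Fix a KKT point $(x^\star,\nu^\star)$ and write $h^\star=h(x^\star)$. For $t\ge0$ define

$$
\begin{gathered}
X_t=x_t-x^\star,\qquad g_t=\nabla f(x_t)-\nabla f(x^\star),\qquad v_t=X_t-g_t/L,\\
Y_t=y_t-h^\star,\qquad\ell_t=\nu_{t+1}-\nu^\star,\qquad u_t=\mu_{t+1}-\nu^\star,\qquad d_t=x_{t+1}-x_t .
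\end{gathered}
$$

The iteration gives

$$
d_t=-\tau(g_t+A^\top\ell_t),\qquad\ell_t=u_t+Mr_t,\qquad AX_t=r_t+Y_t,\qquad\Delta u_t=\eta r_t . \tag{5}
$$

Introduce moving averages by $\gamma_0=g_0$, $p_0=\ell_0$ and

$$
\gamma_t=\tfrac23g_t+\tfrac13\gamma_{t-1},\qquad p_t=\tfrac23\ell_t+\tfrac13p_{t-1}.
$$

Then $g_t=\gamma_t+\frac12\Delta\gamma_t$ and $\ell_t=p_t+\frac12\Delta p_t$ for $t\ge1$. Finally, set

$$
e_t=D^{-1}(p_t-u_t),\qquad w_t=-\tau(\gamma_t+A^\top p_t),\qquad Z_t=X_{t+1}-\tfrac12w_t .
$$

By (5), $D(e_t+\frac12\Delta e_t)=\ell_t-u_t-\frac\eta2r_t=Dr_t$. Hence, for $t\ge1$,

$$
r_t=e_t+\tfrac12\Delta e_t,\qquad d_t=w_t+\tfrac12\Delta w_t,\qquad\Delta Z_t=w_t,\qquad X_t=Z_{t-1}+\tfrac12w_{t-1}. \tag{6}
$$

For a sequence $a_t$, write $\bar a_t=\frac12(a_t+a_{t-1})$. Since $a_t=\bar a_t+\frac12\Delta a_t$, every $S\succ0$ satisfies

$$
\langle Sa_t,a_t+\tfrac12\Delta a_t\rangle=\tfrac34\Delta\|a_t\|_S^2+\tfrac12\|\Delta a_t\|_S^2+\|\bar a_t\|_S^2 .
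$$

Together with (5), (6) and $p_t=u_t+De_t$, this gives, for $t\ge1$,

$$
\begin{aligned}
\langle w_t,X_t\rangle&=\Delta\big(\tfrac12\|Z_t\|^2-\tfrac14\|w_t\|^2\big)-\tfrac14\|\Delta w_t\|^2,\\
\langle\gamma_t,g_t\rangle&=\tfrac34\Delta\|\gamma_t\|^2+\tfrac12\|\Delta\gamma_t\|^2+\|\bar\gamma_t\|^2,\\
\langle p_t,r_t\rangle&=\tfrac1{2\eta}\big(\Delta\|u_t\|^2+\|\Delta u_t\|^2\big)+\tfrac34\Delta\|e_t\|_D^2+\tfrac12\|\Delta e_t\|_D^2+\|\bar e_t\|_D^2 .
\end{aligned}\tag{7}
$$

Let $\xi_t=(\gamma_t/\sqrt L,\ u_t/\sqrt\eta,\ D^{1/2}e_t)$, and define

$$
\begin{aligned}
Q_t&=\frac{\|Z_t\|^2}{2\tau}-\frac{\|w_t\|^2}{4\tau}+\frac{3\|\gamma_t\|^2}{4L}+\frac{\|u_t\|^2}{2\eta}+\frac34\|e_t\|_D^2,\\
R_t&=\frac12\|\Delta\xi_t\|^2-\frac{\|\Delta w_t\|^2}{4\tau}+\frac{\|\bar\gamma_t\|^2}{L}+\|\bar e_t\|_D^2 .
\end{aligned}
$$

Take the inner product of $w_t/\tau+\gamma_t+A^\top p_t=0$ with $X_t$. Use $X_t=g_t/L+v_t$ in the second term and $AX_t=r_t+Y_t$ in the third. By (7),

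$$
\Delta Q_t+R_t+\langle\gamma_t,v_t\rangle+\langle p_t,Y_t\rangle=0\qquad(t\ge1). \tag{8}
$$

Next, $w_t=-\tau T\xi_t$ with $T=[\sqrt L\,I,\ \sqrt\eta\,A^\top,\ A^\top D^{1/2}]$. Since $TT^\top=LI+A^\top NA$, we have $\|w_t\|^2/(4\tau)\le\frac\chi2\|\xi_t\|^2$. The same bound holds for $\Delta w_t$ and $\Delta\xi_t$. Therefore

$$
Q_t\ge\frac{\|Z_t\|^2}{2\tau}+\frac{1-\chi}2\|\xi_t\|^2,\qquad
R_t\ge\frac{1-\chi}2\|\Delta\xi_t\|^2+\frac{\|\bar\gamma_t\|^2}L+\|\bar e_t\|_D^2 . \tag{9}
$$

The derivation of (8) and (9) used only homogeneous linear relations with constant coefficients. The differenced sequences satisfy the same relations from one index later. Let $Q_t'$ and $R_t'$ denote $Q_t$ and $R_t$ with every sequence replaced by its difference. Then

$$
\Delta Q_t'+R_t'+\langle\Delta\gamma_t,\Delta v_t\rangle+\langle\Delta p_t,\Delta Y_t\rangle=0,\qquad R_t'\ge0\qquad(t\ge2). \tag{10}
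$$

Since $\Delta Z_t=w_t$, we also have

$$
Q_t'\ge\frac{\|w_t\|^2}{2\tau}+\frac{1-\chi}2\|\Delta\xi_t\|^2\qquad(t\ge1). \tag{11}
$$

### C.3 Two Lyapunov functions

We bound the inner products in (8) and (10) by Lemma 2, always with $\alpha=\frac12$.

*The objective.* Let $\tilde f(X)=f(x^\star+X)-f(x^\star)-\langle\nabla f(x^\star),X\rangle$. The conjugate of a convex function with $L$-Lipschitz gradient is $1/L$-strongly convex [8]. Hence $\psi=\tilde f^*-\|\cdot\|^2/(2L)$ is closed, proper and convex, with $\partial\psi(g)=\partial\tilde f^*(g)-g/L$.

It follows that $\psi(0)=0$, $0\in\partial\psi(0)$ and $v_t\in\partial\psi(g_t)$. Thus $\varphi_0=\psi^*$ satisfies $\varphi_0(0)=0=\min\varphi_0$ and $g_t\in\partial\varphi_0(v_t)$. The vector $\gamma_t$ is a convex combination of $g_0,\dots,g_t$, so it lies in $\operatorname{dom}\varphi_0^*$. Lemma 2 therefore applies to $\varphi_0$ and the pair $(\gamma_t,v_t)$, with $\beta_0=0$.

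*The cone.* Write $\Gamma=\sum_{j=1}^J\rho_jP_j$ in spectral form, and put $\beta_j=\rho_j/(1-\rho_j)$. By Lemma 1, $\Gamma K\subseteq K$, so $y_t\in K$ for all $t$. Define

$$
s_t=(I-\Gamma)^{-1}k_t=y_t+\sum_{j=1}^J\beta_jP_j\Delta y_t . \tag{12}
$$

By (2) and Lemma 1, the pairs $(s_t,\nu_{t+1})$, $(P_js_t,\nu_{t+1})$ and $(P_jh^\star,\nu^\star)$ all lie in $\mathcal C$. On the range of $P_j$, let

$$
\varphi_j(q)=\begin{cases}-\langle\nu^\star,q\rangle&\text{if }P_jh^\star+q\in K,\\+\infty&\text{otherwise.}\end{cases}
$$

Complementarity of $(P_jh^\star,\nu^\star)$ gives $\varphi_j(0)=0=\min\varphi_j$. Complementarity of $(P_js_t,\nu_{t+1})$ gives

$$
P_j\ell_t\in\partial\varphi_j\big(P_j(s_t-h^\star)\big)\qquad(t\ge0).
$$

By (12), $P_j(s_t-h^\star)=P_jY_t+\beta_jP_j\Delta Y_t$ for $t\ge1$. We have $P_jY_t\in\operatorname{dom}\varphi_j$ because $P_jy_t\in K$. We have $P_jp_t\in\operatorname{dom}\varphi_j^*$ because it is a convex combination of $P_j\ell_0,\dots,P_j\ell_t$. So Lemma 2 applies to $\varphi_j$ and the pair $(P_jp_t,P_jY_t)$, with parameter $\beta_j$.

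*Combination.* Choose $c=\max\{\frac34,\max_j\beta_j(1+\beta_j)\}$. For $j=0,\dots,J$, let $U_{j,t}$, $F_{j,t}$ and $\kappa_j$ be the quantities of Lemma 2. Put $U_t=\sum_{j=0}^JU_{j,t}$ and

$$
E_t=Q_t+cQ_t'+\sum_{j=0}^J\kappa_jF_{j,t},\qquad
E_t'=Q_t'+\sum_{j=0}^J\frac{F_{j,t}}{\frac32+\beta_j}.
$$

All summands are finite and nonnegative. Adding $c$ times (10) to (8) and applying (4) gives the first inequality below. Applying (3) in (10) gives the second:

$$
\Delta E_t+R_t+U_t\le0,\qquad\Delta E_t'\le0\qquad(t\ge2). \tag{13}
$$

### C.4 Rate and convergence

**Step 1: boundedness and summability.** By (13), $Q_t$ is bounded and $\sum_t(R_t+U_t)<\infty$. By (9), $Z_t$ and $\xi_t$ are bounded. Hence so are $w_t$, $x_t$, $r_t$ and $\nu_t$.

Also by (9), the sequences $\Delta\xi_t$, $\bar\gamma_t$ and $\bar e_t$ are square summable. Hence so are $\gamma_t$, $e_t$ and $\Delta w_t$. By (5) and (6), so are $r_t$, $\Delta\ell_t$ and $\Delta d_t$.

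**Step 2: the steps are square summable.** Convexity gives $\langle\nabla f(x_t),d_{t-1}\rangle\ge\Delta f(x_t)$. Since $(I-\Gamma)y_{t-1}\in K$, relation (2) gives

$$
\langle\nu_{t+1},\Delta y_t\rangle=\langle\nu_{t+1},k_t-(I-\Gamma)y_{t-1}\rangle\ge0 .
$$

Using $Ad_{t-1}=\Delta r_t+\Delta y_t$, we obtain

$$
\begin{aligned}
\tfrac1\tau\langle d_t,d_{t-1}\rangle&\le-\Delta f(x_t)-\langle\nu_{t+1},\Delta r_t\rangle\\
&=-\Delta\big(f(x_t)+\langle\nu_{t+1},r_t\rangle\big)+\langle\Delta\ell_t,r_{t-1}\rangle .
\end{aligned}
$$

By Step 1, the partial sums of the right side are bounded. Since

$$
\|d_t\|^2+\|d_{t-1}\|^2=2\langle d_t,d_{t-1}\rangle+\|\Delta d_t\|^2,
$$

the sequence $d_t$ is square summable. So is $w_t=d_t-\frac12\Delta w_t$.

**Step 3: the rate.** The quantity $Q_t'$ is a fixed quadratic form in $w_t$, $\Delta w_t$ and $\Delta\xi_t$, so $\sum_tQ_t'<\infty$. By the definition of $F_{j,t}$ and by (8),

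$$
\sum_{j=0}^JF_{j,t}=U_t-\langle\gamma_t,v_t\rangle-\langle p_t,Y_t\rangle=U_t+R_t+\Delta Q_t .
$$

The right side has bounded partial sums, so each $F_{j,t}$ is summable.

Thus $E_t'$ is nonnegative, summable and, by (13), nonincreasing. It follows that $E_t'=o(1/t)$. By (11), $w_t$ and $\Delta\xi_t$ are $o(t^{-1/2})$. The same then holds for $d_t$, for $r_t=\Delta u_t/\eta$, and for $\Delta y_t=Ad_{t-1}-\Delta r_t$. Finally,

$$
\nabla f(x_t)+A^\top\nu_{t+1}=-\frac{d_t}\tau,\qquad h_t-s_t=r_t-\sum_{j=1}^J\beta_jP_j\Delta y_t,\qquad(s_t,\nu_{t+1})\in\mathcal C .
$$

This proves the stated rate.

**Step 4: convergence of the iterates.** The bounded sequence $(x_t,\nu_{t+1})$ has a cluster point. By Step 3 and the closedness of $\mathcal C$, it is a KKT point. The reference point above was arbitrary, so we may take $(x^\star,\nu^\star)$ to be this cluster point.

Along a subsequence, $X_t\to0$ and $\ell_t\to0$. The sequences $d_t,w_t,r_t,\gamma_t,e_t$ tend to zero. Hence $Z_t\to0$, $u_t\to0$ and $Q_t\to0$ along that subsequence. The terms $Q_t'$ and $F_{j,t}$ tend to zero because they are summable.

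Since $E_t$ is nonincreasing, $E_t\to0$ along the whole sequence. By (9), $Z_t\to0$ and $u_t\to0$. Therefore $x_t\to x^\star$ and $\nu_t\to\nu^\star$. ∎

## Appendix D: Construction of the Non-Convergent Runs

We prove Theorem 3. The idea is to keep the multiplier on one ray of $K^\circ$, and the part removed by the projection on a complementary ray of $K$. Incompatibility lets the second ray feed an undamped oscillation along the first.

**Step 1: choice of a frequency.** Write $M=\sum_jm_jP_j$ with distinct $m_j>0$. By Lemma 1, there is a pair $(k,\nu)\in\mathcal C$ for which some $\langle P_jk,\nu\rangle$ is nonzero. The rational function

$$
\Phi(s)=\nu^\top(I+sM)^{-1}k=\sum_j\frac{\langle P_jk,\nu\rangle}{1+sm_j}
$$

then has a pole, so it is not identically zero. Fix $\omega>0$ with $\Phi(\mathrm i\omega)\ne0$, and set

$$
z=e^{\mathrm i\omega\eta},\qquad s=\frac{1-z^{-1}}\eta,\qquad\zeta=\frac{z-1}\eta .
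$$

Both $s$ and $\zeta$ tend to $\mathrm i\omega$ as $\eta\to0$. For small $\eta$, therefore, $z$, $s$ and $\zeta$ are not real, and $\Phi(s)\ne0$. So there is a unique $\beta\in\mathbb C$ such that

$$
u=(I+sM)^{-1}(s\nu+\beta k)\qquad\text{satisfies}\qquad\nu^\top u=-\frac1{\zeta+1}-\frac1{\zeta+2}. \tag{14}
$$

Since $\zeta$ is not real, $1/(\zeta+1)$ and $1/(\zeta+2)$ form a basis of $\mathbb C$ over $\mathbb R$. Hence there are unique $q_1,q_2\in\mathbb R^m$ with

$$
u=-\frac{q_1}{\zeta+1}-\frac{q_2}{\zeta+2}.
$$

Comparing with (14) gives $\nu^\top q_1=\nu^\top q_2=1$.

These constructions are continuous at $s=\zeta=\mathrm i\omega$. The matrix $W=[q_1\ q_2]$ is therefore bounded for $\eta$ in some interval $(0,\eta_0)$. Both $\eta_0$ and the bound depend only on $K$ and $M$.

**Step 2: the problem.** Put $\rho=\sqrt{\eta/\tau}$ and define

$$
A=\rho W,\qquad h(x)=Ax+k,\qquad f(x)=\frac{\rho^2}2\,x^\top\begin{bmatrix}1&0\\0&2\end{bmatrix}x-\langle\nu,Ax\rangle .
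$$

The objective is strongly convex with $L=2\rho^2$, and $(0,\nu)$ is a KKT point. Moreover,

$$
\tau\Big(L+\big\|A^\top(M+\tfrac\eta2I)A\big\|\Big)=\eta\Big(2+\big\|W^\top(M+\tfrac\eta2I)W\big\|\Big)\le R\eta,
$$

where $R$ depends only on $K$ and $M$.

**Step 3: the run.** Define $\xi\in\mathbb C^2$ by $\xi_j=-1/(\rho(\zeta+j))$ for $j=1,2$, so that $A\xi=u$. For $0<\varepsilon\le1/(1+|\beta|)$ and $t\ge-1$, set

$$
x_t=\varepsilon\operatorname{Re}(z^t\xi),\qquad\nu_{t+1}=(1+\varepsilon\operatorname{Re}z^t)\,\nu\in K^\circ .
$$

We have $A^\top\nu=\rho(1,1)^\top$ and $\tau\rho^2=\eta$. The $j$th component of $-\tau[\nabla f(x_t)+A^\top\nu_{t+1}]$ is therefore

$$
-\varepsilon\eta\operatorname{Re}\big(z^t(j\xi_j+1/\rho)\big)=\varepsilon\operatorname{Re}\big(z^t\eta\zeta\xi_j\big)=(x_{t+1}-x_t)_j .
$$

So the primal update holds.

For the dual update, $h_t=k+\varepsilon\operatorname{Re}(z^tu)$, and (14) gives

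$$
\begin{aligned}
\nu_t+\eta h_t+M\Delta h_t-\nu_{t+1}
&=\eta k+\varepsilon\eta\operatorname{Re}\big(z^t[(I+sM)u-s\nu]\big)\\
&=\eta\big(1+\varepsilon\operatorname{Re}(\beta z^t)\big)k .
\end{aligned}
$$

This is a nonnegative multiple of $k$, and $\nu_{t+1}$ is a nonnegative multiple of $\nu$. The two vectors are therefore complementary. By (1), $\nu_{t+1}=\Pi(\nu_t+\eta h_t+M\Delta h_t)$.

Thus $(x_t,\nu_t)$ is a run of $\mathrm{OPT}(M)$. It satisfies

$$
x_{t+1}-z^{-1}x_t=\tfrac\varepsilon2(z-z^{-1})\,z^t\xi .
$$

The right side does not converge, because $|z|=1$, $z\notin\mathbb R$ and $\xi\neq0$. Hence $x_t$ does not converge. ∎
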